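# A short proof of the efficiency theorem for a Newton-PCG method

Claude

*Autonomous unpublished manuscript*

**Abstract** Deng, Zhang and Zhong compared a Newton-PCG algorithm using difference quotients with Newton's method, near a minimizer where the Hessian is positive definite and locally Lipschitz continuous. They studied the ratio $R^*$ between the guaranteed efficiencies of the two methods in dimension $n$. This paper gives a short, self-contained proof of their results, with the same algorithm, assumptions and constants. The ratio exceeds 1 if $n\ge 11$ and a Hessian costs at least 2.42 gradients. It increases strictly for $n\ge11$ if derivative costs are neglected. If a Hessian costs $\mu n$ gradients, with $\mu\le1$ bounded away from zero, it has an eventually increasing lower bound asymptotic to $\ln n/\ln 2$. The proof rests on an orthogonality relation of the PCG recursion that remains exact when difference quotients replace the matrix-vector products.

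**Keywords: unconstrained optimization, Newton's method, preconditioned conjugate gradient method, difference quotient, local orthogonality, efficiency.**

## 1 Introduction

Consider the local solution of the smooth problem

$$\min f(x),\qquad x\in R^n. \tag{1.1}$$

Newton's method evaluates and factorizes a Hessian at every step. An inexact Newton method (see ref. [1]) can avoid much of this work by keeping one Cholesky factorization (CF) for several steps and using it in the preconditioned conjugate gradient (PCG) method. The question is whether the saving outweighs the loss of accuracy, when efficiency is measured, following Ostrowski (ref. [2]), by the logarithm of the convergence order per unit cost.

Reusing derivatives to raise this measure is an old idea; see Brent's study of Shamanskii's method and related methods in ref. [3]. For Newton-PCG methods, ref. [4] proved a gain when derivative costs are negligible and Newton's method has order exactly two. Ref. [5] optimized an efficiency bound over a family of such methods. Deng, Zhang and Zhong (ref. [6]) treated an algorithm with difference quotients under the standard assumptions alone. Their main result has two parts:

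(1) An efficiency bound for an algorithm model, with the parameters that maximize it (Theorems 3.3, 3.4, 4.2, 4.3 and 5.1 there).

(2) Estimates of the ratio $R^*$ between the maximized bound and the corresponding bound for Newton's method (Theorems 5.2–5.6 there).

This paper proves both parts in full, without using any result of ref. [6].

The difficulty lies in the first part. A difference quotient is not linear in its direction, so the usual polynomial estimates for PCG do not apply. Ref. [6] states a residual estimate in terms of the progress actually made since the last factorization, and then distinguishes cases according to that progress. For the details of this argument and of the parameter optimization, it refers to a separate report. I have not seen that report, so the comparisons here are with the published argument, which is the only proof I know.

Three changes shorten the proof.

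(1) Each computed residual is exactly orthogonal to the preceding search direction, whatever vector replaces the matrix-vector product. One orthogonal projection then shows that each subiteration contracts the residual. No Krylov subspace or comparison with exact PCG is needed.

(2) Every error in a cycle is bounded by a fixed power of the error at the start of the cycle. The cases on actual progress disappear, and the optimal parameters can be read off from the recursion for the exponents.

(3) The ratio $R^*$ is estimated by inserting trial values. This replaces a differentiation with respect to the gradient cost and the asymptotic solution of a transcendental equation.

The first change has close relatives. Golub and Ye (ref. [7]), Notay (ref. [8]), and Knyazev and Lashuk (ref. [9]) use local orthogonality to analyze PCG with exact products and a variable preconditioner, and ref. [10] studies it under rounding errors. Lemma 3.1 adapts their idea to a fixed preconditioner and nonlinear products. Writing the gap between the true and computed residuals as a sum of product errors, as in (3.8), is also standard; see refs. [11, 12].

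Section 2 recalls the algorithm model, and Section 3 bounds its efficiency. The parameters are optimized in Section 4. Section 5 contains the comparison with Newton's method, and Section 6 concludes.

## 2 The algorithm model

The following algorithms are those of ref. [6], executed in exact arithmetic. Write $g=\nabla f$, and let $\|\cdot\|$ be the Euclidean norm. For a point $x$ and a step size $h>0$, put

$$w(q)=\frac{g(x+hq/\|q\|)-g(x)}{h}\,\|q\|,\qquad q\ne0. \tag{2.1}$$

**Algorithm PCG$_d(C,x,l_c,e,h)$**

Step 0. Set $s_0=0$, $r_0=g(x)$, $q_{-1}=0$, $\beta_0=0$ and $i=0$.

Step 1. Return $s_i$ if

$$\|r_i\|\le\|g(x)\|^{1+e}\qquad\text{or}\qquad i=l_c. \tag{2.2}$$

Step 2. Set $z_i=Cr_i$ and, if $i\ge1$, $\beta_i=z_i^Tw_{i-1}/q_{i-1}^Tw_{i-1}$. Compute

$$q_i=-z_i+\beta_iq_{i-1},\qquad w_i=w(q_i),\qquad \lambda_i=z_i^Tr_i/q_i^Tw_i,$$

$$s_{i+1}=s_i+\lambda_iq_i,\qquad r_{i+1}=r_i+\lambda_iw_i.$$

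Increase $i$ by one and go to Step 1. □

The parameters of the model are an integer $p\ge0$, positive integers $l=(l_1,\dots,l_p)$ and positive scalars $\alpha=(\alpha_1,\dots,\alpha_p)$.

**Algorithm CP$(p,l,\alpha)$**

The following cycle is repeated, its last point $x_{p+1}$ becoming the next $x_0$. The algorithm stops if the gradient vanishes at an iterate.

Step 1. CF step: factorize $B=\nabla^2f(x_0)$ and set $x_1=x_0-B^{-1}g(x_0)$.

Step 2. PCG$_d$ steps: for $m=1,\dots,p$, choose

$$0<h\le\|g(x_m)\|^{\max\{l_m,2\}/\alpha_m} \tag{2.3}$$

and set $x_{m+1}=x_m+s$, where $s$ is returned by PCG$_d(B^{-1},x_m,l_m,l_m/\alpha_m,h)$. □

Newton's method is the case $p=0$.

## 3 An efficiency analysis of Algorithm CP$(p,l,\alpha)$

Let $x^*$ solve (1.1), so that $g(x^*)=0$. Two assumptions hold throughout.

**Assumption 1.** Near $x^*$, the Hessian $\nabla^2f$ satisfies a Lipschitz condition with constant $L$.

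**Assumption 2.** The symmetric matrix $H=\nabla^2f(x^*)$ is positive definite.

**Definition 3.1** (ref. [6]). The generalized convergence q-order of a sequence $y^j\to x^*$ and the efficiency of an algorithm are

$$\varrho(\{y^j\})=\liminf_{j\to\infty}\frac{\ln\|y^{j}-x^*\|}{\ln\|y^{j-1}-x^*\|},\qquad
\Gamma=\inf_{\{x^k\}}\ \sup_{\{y^j\}\subset\{x^k\}}\frac{\ln\varrho(\{y^j\})}{\limsup_{j\to\infty} Q[y^{j-1},y^j]}.$$

Here $\{x^k\}$ ranges over the infinite runs converging to $x^*$, $\{y^j\}$ ranges over their subsequences, and $Q[y^{j-1},y^j]$ is the cost of passing from $y^{j-1}$ to $y^j$. A run that stops at $x^*$ counts as convergent and needs no order estimate.

Let $Q_{\rm H},Q_{\rm g}\ge0$ be the costs of a Hessian and a gradient. Let $Q_{\rm CF}$ be the cost of solving the Newton equation by factorization, and $Q_{\rm I}^-$ the maximum cost of a subiteration apart from its gradient evaluation. A Newton step costs

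$$W=Q_{\rm H}+Q_{\rm g}+Q_{\rm CF}.$$

The first lemma contains all that is needed about PCG. It assumes no linearity or symmetry of $w$.

**Lemma 3.1.** Let $B$ be symmetric positive definite, and write $\langle u,v\rangle=u^TBv$ and $|u|=\langle u,u\rangle^{1/2}$. Suppose that, for some $\delta\le1/2$,

$$|B^{-1}w(q)-q|\le\delta|q|\qquad\text{for all }q\neq0.$$

Then Algorithm PCG$_d$ with $C=B^{-1}$ meets no zero denominator. With $z_i=B^{-1}r_i$ for every residual, including the last, each subiteration satisfies

$$|\lambda_iq_i|\le2|z_i|,\qquad |z_{i+1}|\le4\delta|z_i|. \tag{3.1}$$

**Proof.** Whenever $q_i\ne0$, write $B^{-1}w_i=q_i+d_i$. Then $|d_i|\le\delta|q_i|$, and

$$q_i^Tw_i=\langle q_i,q_i+d_i\rangle\ge\tfrac12|q_i|^2,\qquad z_{i+1}=z_i+\lambda_i(q_i+d_i). \tag{3.2}$$

We show by induction that $\langle z_i,q_{i-1}\rangle=0$. This is trivial for $i=0$. Suppose that it holds for $i$ and that subiteration $i$ is performed. Then $z_i\ne0$ by (2.2), and $\langle z_i,q_i\rangle=-|z_i|^2$. Hence $q_i\ne0$, so $q_i^Tw_i>0$ and

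$$\lambda_i=-\frac{\langle z_i,q_i\rangle}{\langle q_i,q_i+d_i\rangle}.$$

Substitution in (3.2) gives $\langle z_{i+1},q_i\rangle=0$, as required.

By this orthogonality, the numerator of $\beta_i$ equals $\langle z_i,d_{i-1}\rangle$ for $i\ge1$. The Cauchy–Schwarz inequality and (3.2) therefore give

$$|\lambda_iq_i|\le2|z_i|,\qquad|\beta_iq_{i-1}|\le2\delta|z_i|.$$

Finally,

$$z_{i+1}=(\lambda_i-1)q_i+(\beta_iq_{i-1}+\lambda_id_i).$$

Since $z_{i+1}$ is orthogonal to $q_i$, it is the projection of the last bracket onto the orthogonal complement of $q_i$. Thus $|z_{i+1}|\le|\beta_iq_{i-1}|+\delta|\lambda_iq_i|\le4\delta|z_i|$. □

Define exponents $\nu_1,\dots,\nu_{p+1}$ by

$$\nu_1=2,\qquad \nu_{m+1}=\nu_m+\min\{\nu_m,\theta_ml_m\},\qquad\theta_m=\min\{1,\nu_m/\alpha_m\}. \tag{3.3}$$

These are the exponents in (3.8)–(3.10) of ref. [6], because $\theta_ml_m\le\nu_m$ exactly when $l_m\le\max\{\nu_m,\alpha_m\}$.

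**Lemma 3.2.** There are $K,\varepsilon_0>0$, depending only on $f,x^*,p,l,\alpha$, such that every cycle with $0<\varepsilon=\|x_0-x^*\|\le\varepsilon_0$ is well defined, and the points it generates satisfy

$$\|x_m-x^*\|\le K\varepsilon^{\nu_m},\qquad m=1,\dots,p+1. \tag{3.4}$$

**Proof.** All $O$-estimates below hold for small $\varepsilon$, uniformly in $x_0$ and in the step sizes allowed by (2.3). If $u$ and $v$ lie within a small distance $\rho$ of $x^*$, integration of $\nabla^2f-H$ along the segment between them gives

$$\|g(u)-g(v)-H(u-v)\|\le L\rho\|u-v\|. \tag{3.5}$$

Also $B=H+O(\varepsilon)$. Hence $B$ is positive definite, $B$ and $B^{-1}$ are uniformly bounded, and the norms $|\cdot|$ and $\|\cdot\|$ are uniformly equivalent. The case $m=1$ follows from

$$B(x_1-x^*)=B(x_0-x^*)-g(x_0)=O(\varepsilon^2).$$

Suppose that $x_m-x^*=O(\varepsilon^{\nu_m})$ for some $m\le p$. Drop the index $m$ from $x_m,\nu_m,\theta_m,l_m,\alpha_m$, and put $\tau=\min\{\nu,\theta l\}$. By (3.5),

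$$r_0=g(x)=H(x-x^*)+O(\varepsilon^{2\nu})=O(\varepsilon^\nu). \tag{3.6}$$

Since $\nu/\alpha\ge\theta$, condition (2.3) gives $h=O(\varepsilon^{\theta l})$. Applying (3.5) to (2.1) with $\rho=\|x-x^*\|+h=O(\varepsilon^\tau)$, we obtain, uniformly in $q\ne0$,

$$w(q)=Hq+O(\varepsilon^\tau\|q\|). \tag{3.7}$$

As $B=H+O(\varepsilon)$ and $0<\theta\le\min\{1,\tau\}$, Lemma 3.1 applies with $\delta=O(\varepsilon^\theta)$. For small $\varepsilon$ we have $4\delta\le1$, so (3.1) and (3.6) give $\lambda_iq_i=O(\varepsilon^\nu)$ in every subiteration.

Let PCG$_d$ return $s_k$, where $k\le l$. Then $r_k=O(\varepsilon^{\nu+\theta l})$. If $k=l$, this follows by applying (3.1) $l$ times. Otherwise it follows from (2.2), since $\nu(1+l/\alpha)\ge\nu+\theta l$. Now $s_k=\sum_{i<k}\lambda_iq_i$ and $r_k=g(x)+\sum_{i<k}\lambda_iw_i$, so

$$H(x_{m+1}-x^*)=r_k+\big[H(x-x^*)-g(x)\big]+\sum_{i<k}\lambda_i(Hq_i-w_i). \tag{3.8}$$

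Each of the three terms is $O(\varepsilon^{\nu+\tau})$, the second by (3.6) and the third by (3.7). Since $H$ is invertible and $\nu+\tau=\nu_{m+1}$, the induction is complete. □

**Theorem 3.3.** Algorithm CP$(p,l,\alpha)$ is well defined and converges to $x^*$ from every sufficiently close initial point. In every infinite run converging to $x^*$, the starting points $y^j$ of the cycles satisfy $\varrho(\{y^j\})\ge\nu_{p+1}$. Moreover,

$$\Gamma\ge\underline\Gamma(p,l,\alpha)\overset{\rm def}=\frac{\ln\nu_{p+1}}{W+pQ_{\rm g}+(\sum_{m=1}^pl_m)(Q_{\rm g}+Q_{\rm I}^-)}. \tag{3.9}$$

**Proof.** Decrease $\varepsilon_0$ so that $\varepsilon_0<1$ and $K\varepsilon_0\le1/2$. Since $\nu_m\ge2$, (3.4) puts every new point of a cycle within $\varepsilon/2$ of $x^*$. The cycles can therefore be repeated, and they converge. By (3.5), $x^*$ is the only nearby zero of $g$ at which they can stop.

In any infinite run converging to $x^*$, (3.4) applies to all late cycles and gives

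$$\frac{\ln\|x_{p+1}-x^*\|}{\ln\varepsilon}\ge\nu_{p+1}+\frac{\ln K}{\ln\varepsilon}.$$

Letting $\varepsilon\to0$ proves the order estimate. The CF step costs $W$, and the $m$-th PCG$_d$ step costs at most $Q_{\rm g}+l_m(Q_{\rm g}+Q_{\rm I}^-)$. This proves (3.9). □

For $p=0$, the theorem gives the bound $v^{\rm N}=\ln2/W$ for Newton's method.

## 4 The concrete algorithm

From now on, costs are counted in multiplicative operations, with the values used in ref. [6]:

$$Q_{\rm CF}=\tfrac16n^3+\tfrac32n^2-\tfrac23n,\qquad Q_{\rm I}^-=n^2+8n+3. \tag{4.1}$$

For an integer $\sigma\ge0$, let $\bar p(\sigma)$ be the least integer $p\ge0$ with $2+\sigma\le2^{p+1}$, and put

$$v(\sigma)=\frac{\ln(2+\sigma)}{W+\bar p(\sigma)Q_{\rm g}+\sigma(Q_{\rm g}+Q_{\rm I}^-)}. \tag{4.2}$$

This sequence is positive and tends to zero, so it attains its maximum $v^*$ at some $\sigma^*$.

**Algorithm CP** (ref. [6])

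Run the model with

$$p=\bar p(\sigma^*),\qquad\alpha_m=2^m\ \ (1\le m\le p),\qquad l_m=2^m\ \ (1\le m<p),\qquad l_p=\sigma^*+2-2^p, \tag{4.3}$$

choosing $0<h\le\|g(x_m)\|$. If $\sigma^*=0$, there are no PCG$_d$ steps. □

The definition of $\bar p$ gives $1\le l_m\le2^m$ for every $m$. Hence this choice of $h$ satisfies (2.3) wherever $\|g(x_m)\|\le1$, and Theorem 3.3 applies.

**Theorem 4.1.** The parameters (4.3) maximize $\underline\Gamma(p,l,\alpha)$, and the maximum is $v^*$. Algorithm CP is well defined and convergent near $x^*$, and its efficiency satisfies $\Gamma^{\rm CP}\ge v^*$.

**Proof.** For the parameters (4.3), recursion (3.3) gives $\nu_m=2^m$ and $\theta_m=1$ for $m\le p$, and $\nu_{p+1}=2+\sigma^*$. So $\underline\Gamma=v^*$, and Theorem 3.3 gives the assertions about Algorithm CP.

For arbitrary parameters, (3.3) gives $\nu_{m+1}\le2\nu_m$ and $\nu_{m+1}\le\nu_m+l_m$. Therefore

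$$\nu_{p+1}\le2+\sigma,\qquad\text{where }\ \sigma=\min\Big\{2^{p+1}-2,\ \sum_{m=1}^pl_m\Big\}.$$

Since $\bar p(\sigma)\le p$ and $\sigma\le\sum_m l_m$, we get $\underline\Gamma(p,l,\alpha)\le v(\sigma)\le v^*$. □

## 5 Comparison with Newton's method

As in ref. [6], the two methods are compared through the ratio $R^*=v^*/v^{\rm N}$ of their efficiency bounds. By (4.2), $R^*$ is the maximum over integers $\sigma\ge0$ of

$$R(\sigma)=\frac{\log_2(2+\sigma)}{1+c(\sigma)},\qquad c(\sigma)=\frac{(\bar p(\sigma)+\sigma)Q_{\rm g}+\sigma Q_{\rm I}^-}{(Q_{\rm H}+Q_{\rm g})+Q_{\rm CF}}. \tag{5.1}$$

Note that $R(0)=1$. Two properties of the counts (4.1) will be used. First,

$$\phi(n)\overset{\rm def}=\frac{Q_{\rm I}^-}{Q_{\rm CF}}=\frac{1+8/n+3/n^2}{n/6+3/2-2/(3n)}$$

is strictly decreasing, since its numerator decreases and its positive denominator increases. Second, $6Q_{\rm CF}-nQ_{\rm I}^-=n(n-7)$, so

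$$\phi(n)\le6/n\qquad(n\ge7). \tag{5.2}$$

**Theorem 5.1.** If $n\ge11$ and $Q_{\rm H}\ge2.42\,Q_{\rm g}$, then $R^*>1$.

**Proof.** Put $\kappa=2/3.42$. Then $2Q_{\rm g}\le\kappa(Q_{\rm H}+Q_{\rm g})$ and $Q_{\rm I}^-\le\frac6{11}Q_{\rm CF}\le\kappa Q_{\rm CF}$. Since $\bar p(1)=1$, addition gives $c(1)\le\kappa$. Finally, $1+\kappa<1.5848<\log_23$, so $R(1)>1$. □

**Theorem 5.2.** If $Q_{\rm H}=Q_{\rm g}=0$, then $R^*$ is strictly increasing in $n$ for $n\ge11$.

**Proof.** Here $c(\sigma)=\sigma\phi(n)$. By Theorem 5.1, a maximizing $\sigma$ is nonzero. For this $\sigma$, the value $R(\sigma)$ increases strictly when $n$ is replaced by $n+1$. □

For nonzero derivative costs, define

$$G(M)=\max_{p=0,1,2,\dots}\ \frac{p+1}{1+(p+2^{p+1}-2)/M},\qquad M>0. \tag{5.3}$$

The maximum exists because the terms are positive and tend to zero. The quantity written $\underline R^*(\underline\mu,\infty,n)$ in ref. [6] is $G(\underline\mu n+1)$.

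**Theorem 5.3.** Let $0<\underline\mu<1/16$. If $n\ge11$ and $Q_{\rm H}=\mu nQ_{\rm g}$ with $\mu\in[\underline\mu,1]$, then

$$R^*\ge\max_{p=0,1,2,\dots}R(2^{p+1}-2)\ge G(\underline\mu n+1). \tag{5.4}$$

The last quantity is strictly increasing in $n$ for $n>2/\underline\mu$.

**Proof.** Put $M=\underline\mu n+1$. Then $M\le n/16+1\le n/6$, so $MQ_{\rm I}^-\le Q_{\rm CF}$ by (5.2). Also $MQ_{\rm g}\le Q_{\rm H}+Q_{\rm g}$. Hence $c(\sigma)\le(\bar p(\sigma)+\sigma)/M$. Taking $\sigma=2^{p+1}-2$, for which $\bar p(\sigma)=p$, proves (5.4).

If $n>2/\underline\mu$, then $M>3$, and the term $2/(1+3/M)$ with $p=1$ in (5.3) exceeds the term with $p=0$. So the maximum is attained at some $p\ge1$, and every such term increases strictly with $M$. □

**Theorem 5.4.** Let $\tilde\mu\in(0,1]$ and $Q_{\rm H}=\mu nQ_{\rm g}$. As $n\to\infty$,

$$R^*\ge\log_2n-\log_2\log_2n-O(1), \tag{5.5}$$

uniformly for $\mu\in[\tilde\mu,1]$ and $Q_{\rm g}\ge0$. In particular, for every $\eta>0$ there is an $N$, depending only on $\eta$ and $\tilde\mu$, such that $R^*\ge(1-\eta)\ln n/\ln2$ for all $n>N$.

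**Proof.** Put $\underline\mu=\tilde\mu/17$, $M=\underline\mu n+1$ and $t=\log_2M$. Let $n\ge11$ be large enough that $t\ge2$. In (5.3), choose $p+1=\lfloor t-\log_2t\rfloor$, which lies between $1$ and $t$. Then

$$p+2^{p+1}-2\le2\cdot2^{p+1}\le2M/t.$$

By Theorem 5.3,

$$R^*\ge G(M)\ge\frac{p+1}{1+2/t}\ge(p+1)-\frac{2(p+1)}t\ge t-\log_2t-3.$$

Since $t=\log_2n+O(1)$, with a constant depending only on $\tilde\mu$, (5.5) follows. □

**Remark.** This rate is exact for $R^*$. Suppose that $Q_{\rm H}\le nQ_{\rm g}$ and $n\ge2$. By (4.1), $W\le(n+1)(Q_{\rm g}+Q_{\rm I}^-)$, so $c(\sigma)\ge\sigma/(n+1)$. Consequently,

$$\ln(2+\sigma)\le\ln(n+1)+\frac\sigma{n+1}\le(1+c(\sigma))\ln(n+1),$$

and $R^*\le\log_2(n+1)$. Under the hypotheses of Theorem 5.4, both $R^*$ and its lower bound $G(M)$ are therefore asymptotic to $\ln n/\ln2$.

## 6 Conclusion

Under Assumptions 1 and 2, the efficiency theorem of Deng, Zhang and Zhong follows from the contraction (3.1), the identity (3.8) and elementary comparisons of costs. Its scope is the same as in ref. [6]: $R^*$ is a ratio of two guaranteed efficiencies, and it exceeds 1 when $n\ge11$ and $Q_{\rm H}\ge2.42\,Q_{\rm g}$. When $Q_{\rm H}=Q_{\rm g}=0$, the ratio itself increases for $n\ge11$. When $Q_{\rm H}=\mu nQ_{\rm g}$ with $0<\tilde\mu\le\mu\le1$, it has an eventually increasing lower bound and is asymptotic to $\ln n/\ln2$, uniformly in $\mu$ and $Q_{\rm g}$.

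## References

1. Dembo, R. S., Eisenstat, S. C., Steihaug, T., Inexact Newton methods, SIAM Journal on Numerical Analysis, 1982, 19(2): 400–408.
2. Ostrowski, A., Solution of Equations and Systems of Equations, New York: Academic Press, 1960.
3. Brent, R. P., Some efficient algorithms for solving systems of nonlinear equations, SIAM Journal on Numerical Analysis, 1973, 10: 327–344.
4. Deng, N. Y., Wang, Z. Z., Theoretical efficiency of an inexact Newton method, Journal of Optimization Theory and Applications, 2000, 105(1): 97–112.
5. Deng, N. Y. et al., An inexact Newton method derived from efficiency analysis, Journal of Global Optimization, 2005, DOI: 10.1007/s10898-004-5701-0.
6. Deng, N. Y., Zhang, J. Z., Zhong, P., A theoretical analysis on efficiency of some Newton-PCG methods, Science in China Ser. A Mathematics, 2005, 48(8): 1046–1064.
7. Golub, G. H., Ye, Q., Inexact preconditioned conjugate gradient method with inner-outer iteration, SIAM Journal on Scientific Computing, 1999, 21(4): 1305–1320.
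8. Notay, Y., Flexible conjugate gradients, SIAM Journal on Scientific Computing, 2000, 22(4): 1444–1460.
9. Knyazev, A. V., Lashuk, I., Steepest descent and conjugate gradient methods with variable preconditioning, SIAM Journal on Matrix Analysis and Applications, 2007, 29(4): 1267–1280.
10. Bake, T., Carson, E., Ma, Y., Forward and backward error bounds for a mixed precision preconditioned conjugate gradient algorithm, arXiv:2510.11379.
11. van den Eshof, J., Sleijpen, G. L. G., Inexact Krylov subspace methods for linear systems, SIAM Journal on Matrix Analysis and Applications, 2004, 26(1): 125–153.
12. Gratton, S., Simon, E., Titley-Peloquin, D., Toint, Ph. L., Minimizing convex quadratics with variable precision conjugate gradients, arXiv:1807.07476.
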